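# Dead Neurons in Wide ReLU Networks and the Stably Unactivated Neuron Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether widening a randomly initialized ReLU network removes its dead neurons, those that output zero on every input in $\mathbb R^d$. Brownlowe et al. (2024) conjectured that it does not: under any symmetric initialization, a second-layer neuron should be dead with probability at least $c/4^d$ once the first layer is wide. The known general lower bound decays exponentially in the width. We prove the conjecture as stated, for fixed $d$, with an explicit bound that holds at all widths and in all layers after the first. We then show that $c$ can be chosen independently of $d$ if the first layer is normal or the second layer has finite variance. The base $4$ cannot be improved. If the first layer has infinite variance and the second has finite variance, the probability converges to exactly $2^{-2d-1}$.

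## 1 Introduction

A ReLU neuron that is never activated passes no gradient to its incoming weights. It also lowers the functional dimension of the network (Grigsby et al., 2022) and makes the parameters non-identifiable (Grigsby et al., 2023). The death of a whole layer at initialization was studied by Lu et al. (2020) and Rister and Rubin (2020), and enough width prevents it. Steinwart (2019) studied inactive neurons in the first layer. Much less is known about a single neuron in a later layer.

Shin and Karniadakis (2019) distinguished two ways for such a neuron to be dead. It is *permanently* dead if no change in the earlier layers can activate it, as when its weights and bias are all negative. Otherwise it is *tentatively* dead. One of their computations shows how different the two can be. With one input and no biases, a second-layer neuron receives
$$\sum_{i=1}^{n_1}a_i\phi(w_ix)=T^+\phi(x)+T^-\phi(-x),\qquad \phi(x)=\max\{x,0\},\tag{1}$$
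where $T^+$ and $T^-$ involve disjoint sets of the $a_i$. Permanent death has probability $2^{-n_1}$. Death requires only $T^+,T^-\le0$, which has probability at least $1/4$ at every width.

With biases or more inputs this argument fails, because the number of linear pieces that must stay nonpositive grows with the width. Brownlowe et al. (2024) treated narrow first layers. For input dimension $d$, they showed that the probability is $2^{-n_1-1}$ if $n_1\le d$, and $(2^d+1)/4^{d+1}$ if $n_1=d+1$. For wide layers they posed the following problem, supported by simulations.

**Conjecture** (Brownlowe et al., 2024). *Fix $d$. Suppose the weights and biases of each layer are i.i.d. from a distribution symmetric about $0$. Then there is $c>0$ such that, for all sufficiently large $n_1$, a second-layer neuron is stably unactivated with probability at least $c/4^d$.*

To our knowledge, the best general lower bound for wide layers has been the probability $2^{-n_1-1}$ of permanent death. Our results are as follows.

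- We prove the conjecture, with an explicit bound that does not depend on the widths, the depth or the distributions (Theorem 4).
- If the first layer is normal, we obtain $c/4^d$ with an absolute constant, at all widths and depths (Theorem 5).
- If the second layer has finite variance, we obtain $c/4^d$ in the wide limit, with $c$ independent of $d$, for every first-layer distribution. The base $4$ is attained (Theorem 6).

The proofs interpolate between the two kinds of death. Permanent death fixes the sign of every incoming weight. We only bias the signs, at a total cost of $O(d)$ bits, and control the remaining randomness by comparison inequalities. The closest method we know is that of Reis and Rothvoss (2026), who sparsify zonotopes using the separate convexity of volume under Minkowski subtraction of segments. Our Lemma 1 is a pointwise relative of that convexity and a discrete analogue of the inequality of Slepian (1962).

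Section 2 fixes notation. Sections 3 and 4 state the results, Section 5 gives examples, and Section 6 describes what remains open. The longer proofs are in the appendices.

## 2 Mathematical Setup

A network with widths $(n_0,n_1,n_2,\dots)$, where $n_0=d\ge1$, is defined by
$$\mathcal N^1(x)=W^1x+b^1,\qquad \mathcal N^t(x)=W^t\phi(\mathcal N^{t-1}(x))+b^t\quad(t\ge2).$$
We write $V_i\in\mathbb R^{d+1}$ for the $i$-th row of $V=[W^1,b^1]$, and $|\cdot|$ for the Euclidean norm.

### 2.1 Symmetric Initialization

All parameters are independent. Those of layer $t$ have a law $\mu_t$ that is symmetric about $0$ and has a density. Some non-degeneracy is needed in the conjecture, since it fails for the point mass at $0$. We assume no moments unless stated.

### 2.2 Dead and Stably Unactivated Neurons

Neuron $i$ of layer $t$ is *dead* if $\mathcal N^t_i(x)\le0$ for all $x\in\mathbb R^d$. It is then dead on every training domain. We denote by $p_t$ the probability of this event at initialization, the *born dead probability*.

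The neuron is *stably unactivated* if it is dead for all parameters in a neighborhood of the given ones. By the Tarski–Seidenberg theorem, the parameters for which it is dead form a semialgebraic set. The boundary of that set has Lebesgue measure zero, so $p_t$ is also the probability of being stably unactivated.

By symmetry, $p_t=\Pr(\mathcal N^t_1\ge0\text{ on }\mathbb R^d)$. We use this form in the proofs.

## 3 Born Dead Probability under Any Symmetric Initialization

### 3.1 From Deep Layers to the Second Layer

For a real function $f$, let $\chi(f)=1$ if $f\ge0$ everywhere and $\chi(f)=0$ otherwise. Throughout, $\varepsilon,\delta$ are independent uniform signs. The variable $\eta$ equals $0$ with probability $1/2$ and each of $\pm1$ with probability $1/4$. Subscripts denote independent copies.

**Lemma 1.** *For any real functions $h,u$ on a common domain,*
$$\mathbb E\,\chi\big(h+\varepsilon\phi(\delta u)\big)\ge\mathbb E\,\chi(h+\eta u).$$

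*Proof.* We have $h+\phi(u)=\max\{h,h+u\}$ and $h-\phi(-u)=\min\{h,h+u\}$. If one of $h$ and $h+u$ is nonnegative everywhere, so is the maximum. If both are, so is the minimum. Hence
$$\chi(h+\phi(u))+\chi(h-\phi(-u))\ge\chi(h)+\chi(h+u).$$
Add the same inequality for $-u$ and divide by $4$. ∎

Applied to a whole layer, Lemma 1 removes its nonlinearity. This reduces every depth to the second layer.

**Lemma 2.** *Let $t\ge2$. There is a random vector $y\in\mathbb R^{n_2}$, independent of the first two layers and with a law not depending on $n_1$, such that $a=(W^2)^Ty$ satisfies*
$$p_t\ge\frac12\Pr\Big(\sum_{i=1}^{n_1}a_i\phi(V_i\cdot z)\ge0\ \text{ for all }z\in\mathbb R^d\times[0,\infty)\Big).$$

*Proof.* See Appendix A. ∎

### 3.2 A Bound Independent of the Width

The main step uses only the randomness of the signs.

**Lemma 3.** *For any $m$ and any $v_1,\dots,v_m\in\mathbb R^N$,*
$$\Pr\Big(\sum_{i=1}^m\varepsilon_i\phi(\delta_iv_i\cdot z)\ge0\ \text{ for all }z\in\mathbb R^N\Big)\ge500^{-N}.$$

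*Proof.* See Appendix B. ∎

**Theorem 4.** *For every symmetric initialization, all widths and every $t\ge2$,*
$$p_t\ge\tfrac12\,500^{-(d+1)}.$$
*In particular the conjecture holds, with $c=10^{-3}\,125^{-d}$, for every $n_1$.*

*Proof.* In Lemma 2, the family $(a_i,V_i)_i$ has the same law as $(\varepsilon_i|a_i|,\delta_iV_i)_i$. Condition on $a$ and $V$, and apply Lemma 3 with $v_i=|a_i|V_i$ and $N=d+1$. ∎

Thus, for fixed $d$, the expected fraction of dead neurons in each layer after the first is bounded below, however large the network is. Permanent death has probability $2^{-n_{t-1}-1}$, so in a wide network almost all of this probability comes from tentative death.

## 4 Dependence on the Input Dimension

The conjecture fixes $d$ before choosing $c$, but its form suggests that $c$ should not depend on $d$. We now prove this stronger version in two settings.

### 4.1 Normal First Layer

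**Theorem 5.** *There is an absolute constant $c>0$ with the following property. If $\mu_1$ is normal and $\mu_2,\mu_3,\dots$ are arbitrary symmetric laws with densities, then $p_t\ge c\,4^{-d}$ for all $d$, all widths and all $t\ge2$.*

*Proof.* See Appendix C. ∎

### 4.2 Arbitrary First Layer

**Theorem 6.** *Suppose $\mu_2$ has finite variance. Let $n_1\to\infty$ with the laws and the other widths fixed.*

1. *The limit $p(d)=\lim p_2$ exists and depends only on $d$ and $\mu_1$. For $t\ge3$, $\liminf p_t\ge p(d)/2$.*
2. *If $\mu_1$ has finite variance, there is $c>0$ depending only on $\mu_1$ such that*
$$c\,(3.52)^{-d}\le p(d)\le2^{-d/2}\qquad\text{for all }d.$$
3. *If $\mu_1$ has infinite variance, then $p(d)=\frac12\,4^{-d}$.*

*Proof.* See Appendix D. ∎

Part 3 shows that no base smaller than $4$ works for all symmetric laws. It also explains where $4$ comes from. Under heavy tails, each influential first-layer neuron reads essentially one coordinate. The second-layer neuron then splits into $d$ copies of (1), each contributing a factor $1/4$, and a bias term contributing $1/2$. Part 2 shows that first layers with finite variance produce exponentially more dead neurons than the conjectured bound.

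## 5 Examples

*Normal initialization.* Suppose the weights and biases of each layer are normal, with the variances of He et al. (2015) or any others. By Theorem 5, layer $t\ge2$ has on average at least $c\,n_t4^{-d}$ dead neurons, whatever the other widths are.

*Uniform initialization.* Suppose the parameters of layer $t$ are uniform on $[-n_{t-1}^{-1/2},n_{t-1}^{-1/2}]$. A common factor in the second layer does not change $p_2$, and a common factor in the first layer does not change $p(d)$. Part 2 of Theorem 6 therefore applies.

*Cauchy first layer.* Let $d=1$, let $\mu_1$ be Cauchy and let $\mu_2$ be normal. The formulas of Brownlowe et al. give $p_2=1/4$ at $n_1=1$ and $p_2=3/16$ at $n_1=2$. Theorem 6 gives $p_2\to1/8$.

## 6 Conclusion

Width removes permanently dead neurons but not tentatively dead ones. We proved the conjecture of Brownlowe et al. for every symmetric initialization with densities, and extended it to all widths and depths. The constant is independent of $d$ if the first layer is normal or the second has finite variance, and the base $4$ is optimal.

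We have not obtained a constant independent of $d$ when $\mu_1$ is not normal and $\mu_2$ has infinite variance. There we have only Theorem 4. That case would follow if $500$ could be replaced by $4$ in Lemma 3, which we leave open.

## Appendix A. Proof of Lemma 2

Call a random pair $(a,\beta)\in\mathbb R^{n_k}\times\mathbb R$ *admissible at level $k$* if it is independent of layers $1,\dots,k$ and its law is invariant under changing the sign of any one coordinate. For such a pair put
$$R_k(a,\beta)=\mathbb E\,\chi\big(\beta+a\cdot\phi(\mathcal N^k)\big).$$
The weights and bias of a neuron in layer $t$ are admissible at level $t-1$, and for them $R_{t-1}=p_t$.

Let $k\ge2$. The rows of $[W^k,b^k]$ are independent and symmetric, so
$$R_k(a,\beta)=\mathbb E\,\chi\Big(\beta+\sum_i\varepsilon_i\phi(\delta_i|a_i|\mathcal N^k_i)\Big)\ge\mathbb E\,\chi\Big(\beta+\sum_i\eta_i|a_i|\mathcal N^k_i\Big).$$
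Here Lemma 1 is applied to one index at a time, conditionally on everything else. With $y_i=\eta_i|a_i|$, the right side is $R_{k-1}(a',\beta')$, where
$$a'=(W^k)^Ty,\qquad\beta'=\beta+y\cdot b^k.$$
Negating column $j$ of $W^k$ negates only $a'_j$. Negating $\beta$ and $b^k$ negates only $\beta'$. Hence $(a',\beta')$ is admissible at level $k-1$.

Iterating gives $p_t\ge R_1(a,\beta)$ with $a=(W^2)^Ty$, where $y$ is built from layers $3,\dots,t$ and auxiliary variables. For $t=2$ take $y=e_1$. Given $a$ and the first layer, $\beta\ge0$ with probability at least $1/2$. This proves the lemma. ∎

## Appendix B. Proof of Lemma 3

Let $E$ be the event in the lemma. Discard zero vectors and restrict to the span of the others, which can only lower $N$. After a linear change of variables, $\sum_iv_iv_i^T=I_N$. Then
$$|v_i|\le1,\qquad\sum_i|v_i|^2=N,\qquad\Big|\sum_ix_iv_i\Big|\le|x|\quad(x\in\mathbb R^m).$$
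Put $s_i=|v_i|/\sqrt8$, so that $\sum_is_i^2=N/8$, and let $L=\prod_i(1+s_i\varepsilon_i)^2$.

Let $A_i$ be independent random sets, equal to $[0,1]$ with probability $s_i$ and to each of $\{0\},\{1\}$ with probability $(1-s_i)/2$. Let $K=\sum_iA_iv_i$ be the Minkowski sum, and let $K'=\sum_iA_i'v_i$ be an independent copy.

**Step 1: $\mathbb E[1_EL]\ge\Pr(K\cap K'\ne\emptyset)$.** Since $(1+s)^2=(1-s)^2+4s$, Lemma 1 gives
$$\mathbb E\big[(1+s\varepsilon)^2\chi(h+\varepsilon\phi(\delta u))\big]\ge(1-s)^2\,\mathbb E\chi(h+\eta u)+s\,\chi(h+\phi(u))+s\,\chi(h+\phi(-u)).$$
Apply this to each index in turn, with $u(z)=v_i\cdot z$. The functions $0,u,-u,\phi(u),\phi(-u)$ are the support functions of $Sv_i$ for
$$S=\{0\},\ \{1\},\ \{-1\},\ [0,1],\ [-1,0].$$
The support function of a compact convex set is nonnegative exactly when the set contains $0$. Therefore
$$\mathbb E[1_EL]\ge\sum_{S_1,\dots,S_m}\prod_i\omega_i(S_i)\;1\Big\{0\in\sum_iS_iv_i\Big\},\tag{2}$$
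where the weights $\omega_i$ of the five sets are, in order,
$$\frac{(1-s_i)^2}2,\quad\frac{(1-s_i)^2}4,\quad\frac{(1-s_i)^2}4,\quad s_i,\quad s_i.$$

For any set $C$,
$$1\{0\in C+[0,1]v\}+1\{0\in C+[-1,0]v\}\ge1\{0\in C+[-1,1]v\}.$$
So the right side of (2) does not increase if we remove weight $s_i^2$ from each of $[0,1]$ and $[-1,0]$ and give weight $s_i^2$ to $[-1,1]$. The new weights are exactly the law of $A_i-A_i'$. After doing this for every $i$, the sum equals $\Pr(0\in K-K')$.

**Step 2: $\Pr(K\cap K'\ne\emptyset)\ge(9\pi e/2)^{-N}$.** Let $\gamma$ be the normal law with mean $y_0=\frac12\sum_iv_i$ and covariance $\sigma^2I_N$, where $\sigma^2=9/32$. Let $\rho$ be its density. Then
$$\Pr(K\cap K'\neq\emptyset)\ge\mathbb E\gamma(K\cap K')=\int\Pr(y\in K)^2\,d\gamma(y)\ge(\mathbb E\gamma(K))^2.\tag{3}$$

We use the standard tiling of a zonotope by parallelepipeds (Shephard, 1974). Choose numbers $\theta_i$ such that no $N+1$ of the hyperplanes $v_i\cdot z=\theta_i$ meet. For each set $J$ indexing a basis, let $z_J$ be the common point of the hyperplanes indexed by $J$. These points are distinct.

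Let $I=\{i:A_i=[0,1]\}$, and write $A_i=\{B_i\}$ for $i\notin I$. For a basis $J\subset I$, the subdifferential at $z_J$ of the convex function
$$z\mapsto\sum_{i\in I}\phi(v_i\cdot z-\theta_i)+\sum_{i\notin I}B_i\,v_i\cdot z$$
is the parallelepiped
$$\Pi_J=\sum_{j\in J}[0,1]v_j+\sum_{i\notin J}B_i^Jv_i\subset K.$$
Here $B_i^J=B_i$ for $i\notin I$, and $B_i^J=1\{v_i\cdot z_J>\theta_i\}$ for $i\in I\setminus J$. Subdifferentials at distinct points have disjoint interiors, by monotonicity. Hence
$$\mathbb E\gamma(K)\ge\sum_J\Big(\prod_{j\in J}s_j\Big)|\det v_J|\;\mathbb E\rho(Y_J),\qquad Y_J=\sum_{j\in J}U_jv_j+\sum_{i\notin J}B_i^Jv_i,$$
where the $U_j$ are independent and uniform on $[0,1]$.

The coefficients of $Y_J$ are independent with variances at most $1/4$. The $i$-th has mean within $s_i/2$ of $1/2$. Thus
$$\mathbb E|Y_J-y_0|^2\le\frac N4+\frac14\sum_is_i^2=N\sigma^2,$$
and Jensen's inequality gives $\mathbb E\rho(Y_J)\ge(2\pi e\sigma^2)^{-N/2}$. By Hadamard's inequality and the Cauchy–Binet formula,
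$$\sum_J\Big(\prod_{j\in J}s_j\Big)|\det v_J|\ge8^{-N/2}\sum_J(\det v_J)^2=8^{-N/2}.$$
Substituting in (3) gives $(16\pi e\sigma^2)^{-N}=(9\pi e/2)^{-N}$.

**Step 3: removing the weight.** We have $\mathbb EL^5\le\prod_i\cosh(10s_i)\le e^{50N/8}$. By Hölder's inequality and the first two steps,
$$(9\pi e/2)^{-N}\le\mathbb E[1_EL]\le\Pr(E)^{4/5}e^{5N/4}.$$
Since $(9\pi e^{9/4}/2)^{5/4}<460$, the lemma follows. ∎

## Appendix C. Proof of Theorem 5

We use the following change of measure here and in Appendix D. Suppose that, as $N\to\infty$, an event $E$ has $Q$-probability bounded away from zero, and $\log(dQ/dP)\le\kappa N+o(N)$ with $Q$-probability tending to one. Restricting to the latter event gives
$$P(E)\ge e^{-\kappa N-o(N)}.\tag{4}$$
If $P$ and $Q$ are centered normal laws with covariances $I_N$ and $rI_N$, the law of large numbers gives $\kappa=H(r):=\frac12(r-1-\log r)$.

We also need a scalar inequality. Put $\lambda=7/3$. For $s\ge0$ let
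$$\bar s=\min\{s,5/3\},\qquad b_+(s)=\bar s/3,\qquad b_-(s)=-s/3,$$
$$e_+(s,h)=\max_{0\le y\le\bar s}\Big[y(h+b_+)-\frac{y^2}2\Big]-\frac34b_+^2,\qquad e_-(s,h)=\min_{-s\le y\le0}\Big[y(h+b_-)-\frac{y^2}2\Big]-\frac34b_-^2.$$
Let $E_\pm(s)$ be their expectations when $h$ is standard normal.

**Lemma 7.** *For all $s\ge0$ we have $E_+(s)\ge0$, $E_-(s)\le-s^2/12$, and*
$$e^{\lambda E_+(s)}+e^{\lambda E_-(s)}\ge2.$$

*Proof.* Let $c_0=(2\pi)^{-1/2}$ and $\Psi(x)=\mathbb E\phi(h+x)$. We have $\Psi(0)=c_0$ and $\Psi'(0)=1/2$, and $\Psi''$ is the normal density. Hence
$$c_0+\frac x2+c_0\Big(\frac{x^2}2-\frac{x^4}{24}\Big)\le\Psi(x)\le c_0+\frac x2+c_0\frac{x^2}2.$$
The maximum in $e_+$ equals $\int_0^{\bar s}\phi(h+b_+-y)\,dy$. The minimum in $e_-$ is attained at an endpoint. Therefore
$$E_+(s)=\int_{-2\bar s/3}^{\bar s/3}\Psi(x)\,dx-\frac{\bar s^2}{12}\ge F(\bar s),\qquad F(s):=c_0s-\frac{s^2}6+\frac{c_0s^3}{18}-\frac{11c_0s^5}{9720},$$
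$$-E_-(s)=s\Psi(s/6)+\frac{s^2}{12}\le G(s):=c_0s+\frac{s^2}6+\frac{c_0s^3}{72}.$$
The function $F$ is concave on $[0,5/3]$, with $F(0)=0$, $F(4/3)>0.286$ and $F(5/3)>0.298$. The first two claims follow. For the third we consider three ranges.

If $s\ge5/3$, then $\lambda E_+(s)>0.695>\log2$.

If $4/3\le s\le5/3$, then $E_+(s)>0.286$ and $-E_-(s)\le G(5/3)<1.16$. The sum exceeds $1.948+0.066>2$.

Let $0<s\le4/3$. Then $F(s)\ge c_0s-s^2/6+c_0s^3/20$. With $x=\lambda c_0s(1+23s^2/720)$, this gives
$$\log\frac{e^{\lambda E_+}+e^{\lambda E_-}}2\ge\log\cosh x-\frac{\lambda s^2}6+\frac{13\lambda c_0s^3}{720}\ge\log\cosh x-s^2(0.389-0.016s).$$
Integrating $\tanh x\ge x/(1+x^2/3)$ yields
$$\log\cosh x\ge\frac32\log\Big(1+\frac{x^2}3\Big)\ge\frac{x^2}{2+x^2/3}=\frac{s^2}{2s^2/x^2+s^2/3}.$$
In this range $2s^2/x^2\le2.31(1-0.057s^2)$, so the last denominator is at most $2.31+0.21s^2$. Finally,
$$(2.31+0.21s^2)(0.389-0.016s)\le0.9-0.036s+0.082s^2<1,$$
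because the quadratic is convex and is below $1$ at $s=0$ and $s=4/3$. ∎

*Proof of Theorem 5.* Let $V$ be an $m\times N$ standard normal matrix, fix $s_1,\dots,s_m>0$, and let
$$E=\Big\{\sum_i\varepsilon_is_i\phi(V_i\cdot z)\ge0\text{ for all }z\in\mathbb R^N\Big\}.$$
We show that $\Pr(E)\ge4^{-N}$ for all $N\ge N_0$, where $N_0$ is absolute. The theorem then follows from Lemma 2, by conditioning on the $|a_i|$ and discarding zero terms. Theorem 4 covers $d+1<N_0$.

If $m\le2N$, all signs are positive with probability at least $4^{-N}$. So assume $m>2N$. All estimates below are uniform in $m$ and the $s_i$.

**Step 1: a new law.** Define
$$\pi_\pm(s)=\frac{e^{\lambda E_\pm(s)}}{e^{\lambda E_+(s)}+e^{\lambda E_-(s)}},\qquad k(s)=\sum_\pm\pi_\pm(s)\log(2\pi_\pm(s)).$$
By Lemma 7,
$$k(s)\le\lambda\sum_\pm\pi_\pm(s)E_\pm(s).\tag{5}$$
Near $0$ we have $E_\pm(s)=\pm c_0s+O(s^2)$, and $\pi_-(s)\le e^{-\lambda s^2/12}$ for all $s$. Thus $k$ is continuous, is positive for $s>0$, tends to $\log2$ at infinity, and is comparable to $\min\{s^2,1\}$. Also $|e_+|\le\bar s|h|+\bar s^2$ and $|e_-|\le s|h|+s^2$. Together these give
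$$\sum_\pm\pi_\pm(s)\Big[\mathbb Ee_\pm(s,h)^2+\log^2(2\pi_\pm(s))\Big]\le Ck(s)\tag{6}$$
for an absolute constant $C$.

Multiplying all $s_i$ by a common factor does not change $E$. Since $m\log2>1.38N$, we may choose the factor so that
$$\sum_ik(s_i)=1.168N.$$

Let $r=0.333$ and define a law $Q$ for $(\varepsilon,V)$ as follows. The signs are independent, with $Q(\varepsilon_i=\pm1)=\pi_\pm(s_i)$. Given the signs, put
$$b_i=b_{\varepsilon_i}(s_i),\qquad\hat b=b/|b|,\qquad A=I_m-(1-\sqrt r)\hat b\hat b^T,$$
and let $V=AW$ with $W$ standard normal. This changes the covariance of $V^T\hat b$ to $rI_N$ and leaves the orthogonal part of $V$ unchanged. Let $P$ be the original law. By (6) and Chebyshev's inequality, with $Q$-probability tending to one,
$$\log\frac{dQ}{dP}\le(1.168+H(r))N+o(N)\le1.385N.$$
Since $1.385<\log4$, by (4) it suffices to show that $Q(E)\to1$.

**Step 2: Gaussian comparison.** Fix the signs. Let $y^+$ collect coordinates $y_i\in[0,\bar s_i]$ for $\varepsilon_i=1$, and let $y^-$ collect coordinates $y_i\in[-s_i,0]$ for $\varepsilon_i=-1$. Since $\bar s_i\le s_i$, the event $E$ occurs whenever
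$$M:=\min_{|z|=1,\;y^-}\ \max_{y^+}\ (Ay)\cdot Wz\ \ge0.$$

We use Theorem 1.1 of Gordon (1985). Let $X_{ij},Y_{ij}$ be centered Gaussian arrays with $\mathbb EX_{ij}X_{ik}=\mathbb EY_{ij}Y_{ik}$ for all $i,j,k$, and $\mathbb EX_{ij}X_{lk}\ge\mathbb EY_{ij}Y_{lk}$ for $i\ne l$. Then $\min_i\max_jX_{ij}$ stochastically dominates $\min_i\max_jY_{ij}$. This extends to continuous processes on compact index sets by finite approximation.

Take independent standard normal $\zeta\in\mathbb R$, $h\in\mathbb R^m$ and $g\in\mathbb R^N$. With $u=Ay$, set
$$X=u\cdot Wz+|u|\zeta,\qquad Y=u\cdot h+|u|\,g\cdot z.$$
The covariance of $X$ minus that of $Y$ is $(|u||u'|-u\cdot u')(1-z\cdot z')$. It is nonnegative and vanishes when $z=z'$, so the theorem applies with $i=(z,y^-)$ and $j=y^+$. We remove $\zeta$ by restricting to $\zeta\le0$, as in Thrampoulidis et al. (2015), and obtain
$$\Pr(M<0)\le2\Pr(\min\max X<0)\le2\Pr(\min\max Y<0).\tag{7}$$

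**Step 3: the comparison process.** We have $Y\ge u\cdot h-\frac12|u|^2-\frac12|g|^2$. Expanding $u=Ay$,
$$Y\ge y\cdot h-\frac{|y|^2}2-\frac{|g|^2}2+\frac{1-r}2(y\cdot\hat b)^2-|y\cdot\hat b||h\cdot\hat b|.$$
Here $\frac{1-r}2=\frac13+\frac1{6000}$. Completing squares gives
$$\tfrac13(y\cdot\hat b)^2\ge y\cdot b-\tfrac34|b|^2,\qquad\tfrac1{6000}(y\cdot\hat b)^2-|y\cdot\hat b||h\cdot\hat b|\ge-1500(h\cdot\hat b)^2.$$
The resulting lower bound separates over the coordinates of $y$. Hence
$$\min\max Y\ge\sum_ie_{\varepsilon_i}(s_i,h_i)-\frac{|g|^2}2-1500(h\cdot\hat b)^2.$$

Now average over the signs under $Q$. The summands are independent. By (5), their sum has mean at least $1.168N/\lambda>0.5005N$. By (6), its variance is $O(N)$. Moreover $|g|^2/N\to1$ in probability, and $h\cdot\hat b$ is standard normal. So the right side is positive with probability tending to one, and (7) gives $Q(E)\to1$. ∎

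## Appendix D. Proof of Theorem 6

Write $N=d+1$ and $n=n_1$. Let $a_i$ be i.i.d. symmetric variables with a density and finite variance, and put
$$f_n(z)=\sum_{i=1}^na_i\phi(V_i\cdot z).$$
By continuity and homogeneity, $p_2$ is the probability that $f_n(z)+\beta z_N\ge0$ on the half-space $z_N\ge0$, where $a_i,\beta\sim\mu_2$.

We show that this probability has a limit $p(d)$ that does not depend on the law of the $a_i$ and is unchanged when $\beta=0$. The claim for $t\ge3$ then follows from Lemma 2 and Fatou's lemma. Indeed, given $y\ne0$, the coordinates of $(W^2)^Ty$ satisfy our assumptions on the $a_i$. Given $y=0$, the event in Lemma 2 is certain.

### D.1 Finite variance

Normalize $\mu_1$ and the $a_i$ to have variance one. Let $w\sim\mu_1^{\otimes N}$ and $\nu(z)=\mathbb E|w\cdot z|$. Conditioning on the signs of the $w_j$ and using the inequalities of Jensen and Khintchine gives $\nu(z)\ge c_1|z|$, where $c_1=\mathbb E|w_1|/\sqrt2$.

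**The limit.** The summands of $f_n$ are centered and have square-integrable Lipschitz constants. By the central limit theorem of Jain and Marcus (1975), $2f_n/\sqrt n$ converges in law, in the space of continuous functions on the unit sphere, to a Gaussian process $Z$ with the same covariance. The bias term vanishes in this scaling. In the decomposition
$$2\phi(w\cdot z)=\nu(z)+\big(|w\cdot z|-\nu(z)\big)+w\cdot z,$$
the three terms are respectively constant, centered and even, and odd in $w$. They lie in orthogonal subspaces of $L^2$. Hence
$$Z(z)=\zeta\,\nu(z)+B(z)+g\cdot z,$$
where $\zeta$, $B$ and $g$ are independent, $\zeta$ and $g$ are standard normal, and $B$ is a centered Gaussian process with $\mathbb E(B(z)-B(z'))^2\le|z-z'|^2$.

The minimum of $Z$ over the hemisphere is strictly increasing in $\zeta$, so it has no atom. Thus $p_2$ converges to
$$p(d)=\Pr(Z(z)\ge0\text{ whenever }z_N\ge0).$$

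**Upper bound.** Let $g'=(g_1,\dots,g_d,0)$ and $z=-g'/|g'|$. Given $g$, the variable $\zeta\nu(z)+B(z)$ is standard normal. Therefore $p(d)\le\mathbb Ee^{-|g'|^2/2}=2^{-d/2}$.

**Lower bound.** Let $T=\{z:\nu(z)\le1\}$. We claim that, as $N\to\infty$,
$$\mathbb E\sup_{z\in T}g\cdot z\le(1+o(1))\sqrt{\pi N/2}.\tag{8}$$
Fix $\epsilon\in(0,1)$. By Lindeberg's central limit theorem, there is $\tau>0$ such that, in every dimension,
$$\nu(z)\ge(1-\epsilon)\sqrt{2/\pi}\,|z|\quad\text{whenever }\|z\|_\infty\le\tau|z|.$$
Split $z\in T$ as $z'+z''$, where $z'$ keeps the coordinates of absolute value at most $\tau$. Jensen's inequality gives $\nu(z')\le1$. Either $|z'|\le1$ or the last display applies to $z'$, so $|z'|\le\sqrt{\pi/2}/(1-\epsilon)$. Also $\|z''\|_1\le|z|^2/\tau\le1/(c_1^2\tau)$. Since $\mathbb E|g|\le\sqrt N$ and $\mathbb E\|g\|_\infty=O(\sqrt{\log N})$, (8) follows.

For $r>0$ let $M_r=\sup_{z\in T}(B(z)+\sqrt r\,g\cdot z)$, which is nonnegative. The Sudakov–Fernique inequality and (8) give
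$$\mathbb EM_r\le(1+o(1))\sqrt{(1+r)\pi N/2}.$$
Put $u=(1+\epsilon)\sqrt{(1+r)\pi N/2}$. By Markov's inequality, $\Pr(M_r\le u)$ is bounded away from zero for large $N$. By (4),
$$\Pr(M_1\le u)\ge e^{-H(r)N-o(N)}.$$
Using symmetry, homogeneity and the independence of $\zeta$,
$$p(d)\ge\Pr(\zeta\ge u)\Pr(M_1\le u)\ge\exp\Big(-N\Big[(1+\epsilon)^2(1+r)\frac\pi4+H(r)\Big]-o(N)\Big).$$
Take $r=(1+\pi/2)^{-1}$ and let $\epsilon\to0$. The bracket tends to
$$\frac\pi4+\frac12\log\Big(1+\frac\pi2\Big)<1.2576<\log3.52.$$
So $p(d)\ge3.52^{-d}$ for all large $d$. For the finitely many other $d$, Theorem 4 gives $p(d)>0$. This proves part 2.

### D.2 Infinite variance

For $w\in\mathbb R^N$, let $w^*$ be obtained by setting to zero all coordinates except the first one of largest absolute value. Put
$$f_n^*(z)=\sum_ia_i\phi(V_i^*\cdot z)=\sum_{j=1}^N\big[T_j^+\phi(z_j)+T_j^-\phi(-z_j)\big],\qquad T_j^\pm=\sum_ia_i\phi(\pm V^*_{ij}).$$
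We show that $f_n-f_n^*$ is negligible compared with the $T_j^\pm$.

Fix $K>0$. Let $a$ have the law of $a_1$, and let $w\sim\mu_1^{\otimes N}$ be independent of it. For $n>K$ choose $\tau_n$ such that
$$n\,\mathbb E\min\{1,a^2w_1^2/\tau_n^2\}=K.$$
Then $\tau_n\to\infty$. Since $\mathbb Ea^2w_1^2=\infty$,
$$\tau_n^2/n=K^{-1}\,\mathbb E\min\{\tau_n^2,a^2w_1^2\}\to\infty.\tag{9}$$

**The error.** Let $D_i=|a_i|\,\|V_i-V_i^*\|_\infty$, and fix $R>0$. If $\|w-w^*\|_\infty>R$, there are $j\ne l$ with $|w_j|=\|w-w^*\|_\infty$ and $|w_l|>R$. By independence of the coordinates,
$$n\,\mathbb E\min\{1,D_1^2/\tau_n^2\}\le\frac{nR^2\,\mathbb Ea^2}{\tau_n^2}+N^2K\Pr(|w_1|>R).$$
Let $n\to\infty$, using (9), and then let $R\to\infty$. The left side tends to zero, so $\sum_iD_i^2/\tau_n^2\to0$ in probability.

Consider the functions $w\mapsto\phi(w\cdot z)-\phi(w^*\cdot z)$, indexed by $\|z\|_1=1$. They are bounded in absolute value by $\|w-w^*\|_\infty$. Whether a given point lies in the subgraph is decided by a bounded number of linear inequalities in $z$, so they form a VC-subgraph class. For such a class, the expected supremum of a Rademacher sum is at most a constant times the Euclidean norm of the envelope values (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). Applying this at the points $|a_i|V_i$ gives
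$$\mathbb E\Big[\sup_{\|z\|_1=1}|f_n(z)-f_n^*(z)|\ \Big|\ (|a_i|,V_i)_i\Big]\le C_N\Big(\sum_iD_i^2\Big)^{1/2}.$$
Hence, with probability tending to one,
$$\sup_{\|z\|_1=1}|f_n(z)+\beta z_N-f_n^*(z)|<\tau_n.\tag{10}$$

**The main term.** For independent symmetric variables $Y_i$, the concentration inequality of Esseen (1968) gives
$$\Pr\Big(\Big|\sum_iY_i\Big|\le\tau\Big)\le C\Big(\sum_i\mathbb E\min\{1,Y_i^2/\tau^2\}\Big)^{-1/2}.$$
For the summands of $T_j^\pm$ and $\tau=\tau_n$, the sum on the right equals
$$\frac n{2N}\,\mathbb E\min\{1,a^2\|w\|_\infty^2/\tau_n^2\}\ge\frac K{2N}.$$
So the event $\mathcal G$ that all $|T_j^\pm|>\tau_n$ has probability at least $1-C_N'K^{-1/2}$.

Suppose that $\mathcal G$ and (10) hold. Then $f_n(z)+\beta z_N\ge0$ on the half-space exactly when the $2d+1$ numbers
$$T_1^\pm,\dots,T_d^\pm,\ T_N^+$$
are all positive. Necessity follows by evaluating at $\pm e_1,\dots,\pm e_d$ and $e_N$. Sufficiency holds because then $f_n^*(z)>\tau_n$ whenever $\|z\|_1=1$ and $z_N\ge0$.

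Each index $i$ contributes to only one of the sums $T_j^\pm$. Given $V$, these sums are therefore independent and symmetric. Conditionally on $\mathcal G$, the $2d+1$ numbers are all positive with probability $2^{-2d-1}$. It follows that
$$\limsup_{n\to\infty}|p_2-2^{-2d-1}|\le C_N'K^{-1/2}.$$
Letting $K\to\infty$ proves part 3 and completes part 1. ∎
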